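# A Note on the Quantum Equivalence of Approximate Determinants and Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Doney and Musco showed that, on a quantum computer, approximating $\det(A)$, $\operatorname{tr}(A^{-1})$ or $\operatorname{tr}(\exp A)$ to relative error $1/\mathrm{poly}(n)$ is as hard as matrix multiplication. We ask what these problems are equivalent to when less accuracy is required.

Consider symmetric $n\times n$ matrices with $O(\log n)$-bit entries and condition number $\mathrm{poly}(n)$. For every $1\le k\le n$, we show that approximating $\det(A)$ within a factor $e^{1/k}$ is equivalent to solving $AX=B$, to error $1/\mathrm{poly}(n)$, with $k$ right-hand sides. The reductions are quantum. Each makes $\mathrm{polylog}(n)$ calls in dimension $O(n)$ and uses $\tilde O(n^2)$ further gates.

The equivalence also holds within the positive definite matrices. There, both problems are further equivalent to approximating $\operatorname{tr}(A^{-1})$ within a factor $e^{1/k^2}$, and to approximating $\operatorname{tr}(\exp A)$ for general symmetric $A$ within that factor. At $k=1$ they are equivalent to computing the spectral norm to relative error $1/\mathrm{poly}(n)$.

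## 1 Introduction

The determinant of a dense $n\times n$ matrix can be computed in essentially the time needed to multiply two such matrices. In applications one often needs only its first few digits. Does that make the problem easier, and if so, what problem does it become? Earlier work addresses the two ends of the accuracy range separately.

**Hardness at High Accuracy.** Musco, Netrapalli, Sidford, Ubaru and Woodruff [MNS+18] reduce triangle detection to many spectral sums at relative error $1/\mathrm{poly}(n)$. Doney and Musco [DM25] apply the Bernstein–Vazirani algorithm [BV93] to the linear function $C\mapsto\operatorname{tr}(ABC)$, which upgrades these results to tight quantum reductions from matrix multiplication. Both arguments read $\operatorname{tr}(A^3)$ from the low-order digits of the answer, so neither applies to a constant-factor approximation.

**Algorithms at Low Accuracy.** Spectral sums can be estimated by combining a linear system solver with stochastic trace estimation [MNS+18]. For positive definite $A$, Hutch++ [MMMW21] estimates $\operatorname{tr}(A^{-1})$ to relative error $\epsilon$ with $O(1/\epsilon)$ solves. The determinant is harder for this approach. The usual estimator of $\ln\det A$ can have variance of order $n$, so even a constant-factor approximation takes about as many solves as inverting $A$. Quantum spectral sum algorithms based on block encodings [LS20] run in time polynomial in the condition number.

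**Matrix-Vector Lower Bounds.** Nearly linear quantum lower bounds on the number of matrix-vector products are known for determinants and for linear systems [Chi26, ACF+26]. Classical bounds for linear systems and $\operatorname{tr}(A^{-1})$ appear in [DEM26]. These results count queries, and do not compare the running times of the problems on explicit matrices.

### 1.1 Tight Quantum Reductions at Every Accuracy

We show that accuracy in a scalar problem corresponds to the number of right-hand sides in a linear system.

Call a matrix *bounded* if its entries are fixed-point numbers with $O(\log n)$ bits. Call $A$ *polynomially conditioned* if it is bounded, symmetric, and $\|A^{-1}\|\le\mathrm{poly}(n)$. For $1\le k\le n$ and $n\times n$ matrices $A$, consider the following problems.

| Problem | Input | Output |
|---|---|---|
| $\mathrm{Solve}(n,k)$ | polynomially conditioned $A$, bounded $n\times k$ matrix $B$ | $A^{-1}B$ to error $1/\mathrm{poly}(n)$ |
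| $\mathrm{Det}(n,k)$ | polynomially conditioned $A$ | $\det A$ within a factor $e^{1/k}$ |
| $\mathrm{TrInv}(n,k)$ | polynomially conditioned $A\succ0$ | $\operatorname{tr}(A^{-1})$ within a factor $e^{1/k^2}$ |
| $\mathrm{TrExp}(n,k)$ | bounded symmetric $A$ | $\operatorname{tr}(\exp A)$ within a factor $e^{1/k^2}$ |

We write $\mathrm{Solve}^+$ and $\mathrm{Det}^+$ for the restrictions to positive definite $A$.

One problem *reduces* to another if a bounded-error quantum algorithm solves the first using $\tilde O(n^2)$ gates and $\mathrm{polylog}(n)$ calls to the second, in dimension $O(n)$ and with the same $k$. Two problems are *equivalent* if each reduces to the other. A classical or quantum algorithm for one, with running time $T(n,k)$, then gives a quantum algorithm for the other with running time $\tilde O(T(O(n),k)+n^2)$.

**Theorem 1.** *For every $1\le k\le n$, $\mathrm{Det}(n,k)$ is equivalent to $\mathrm{Solve}(n,k)$, and $\mathrm{Det}^+(n,k)$ is equivalent to $\mathrm{Solve}^+(n,k)$.*

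For the two trace problems, the corresponding relative error is $1/k^2$ rather than $1/k$.

**Theorem 2.** *For every $1\le k\le n$, both $\mathrm{TrInv}(n,k)$ and $\mathrm{TrExp}(n,k)$ are equivalent to $\mathrm{Solve}^+(n,k)$.*

So for polynomially conditioned positive definite matrices and $\epsilon\ge1/n$, the determinant at relative error $\epsilon$ is equivalent to the inverse trace at relative error $\epsilon^2$. At $k=n$, a solver can multiply matrices (Proposition 1), and we are back in the regime of [DM25]. At the other end we obtain a class of problems equivalent to a single linear system.

**Corollary 1.** *Each of the following is equivalent to $\mathrm{Solve}^+(n,1)$.*

- *Approximating $\det A$, or $\operatorname{tr}(A^{-1})$, within any fixed factor greater than $1$, for polynomially conditioned $A\succ0$.*
- *Approximating $\operatorname{tr}(\exp A)$ within any fixed factor greater than $1$, for bounded symmetric $A$.*
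- *Approximating $\|A\|$ to relative error $1/\mathrm{poly}(n)$, for bounded symmetric $A$.*

Doney and Musco ask separately whether matrix multiplication reduces to linear systems and whether it reduces to the spectral norm. We do not settle these questions. Corollary 1 shows that, for polynomially conditioned positive definite systems, they are the same question. Both amount to asking whether a constant-factor determinant of such a matrix is already as hard as matrix multiplication.

The equivalences also let us improve the accuracy of an arbitrary algorithm.

**Corollary 2.** *Suppose that the determinant of a polynomially conditioned matrix can be approximated within some fixed factor in time $T(n)$. Then for $1/n\le\epsilon\le1$, it can be approximated within a factor $e^\epsilon$ in quantum time $\tilde O((T(O(n))+n^2)/\epsilon)$. For the inputs of $\mathrm{TrInv}$ and $\mathrm{TrExp}$, the analogous statements hold for $1/n^2\le\epsilon\le1$, with $\sqrt\epsilon$ in the denominator.*

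By comparison, the direct way to sharpen a determinant algorithm places $1/\epsilon$ copies of $A$ on the diagonal, which multiplies the input size by $1/\epsilon^2$.

### 1.2 Proof Summary

The main task is to obtain $nk$ highly accurate numbers from an oracle that is only slightly accurate. A single application of Bernstein–Vazirani cannot tolerate this much noise, so we nest two applications.

The inner one computes an $m\times m$ matrix $W=C^TA^{-1}C$, where $m$ is $k$ up to logarithmic factors. We border $A$ with $C$ and with our current estimate of $W$. The Schur complement of the bordered matrix contains the error of that estimate, which we can magnify by rescaling. For an $m\times m$ matrix, oracle error $1/k$ is just small enough for a noisy Bernstein–Vazirani step to halve the error in spectral norm. After $O(\log n)$ rounds we know $W$ to high accuracy.

We can now evaluate the linear function $U\mapsto\operatorname{tr}(U^TA^{-1}B)$ accurately. The outer application returns its coefficient matrix $A^{-1}B$.

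For the converse reductions, we express the desired quantity through the trace of a matrix $M$ of small norm that a solver can apply. A sequence of Fourier transforms and quadratic phases returns a Gaussian state to itself with a global phase proportional to $\operatorname{tr}M$. With $k$ right-hand sides we process $k$ such states at once, which makes this phase $k$ times larger.

Several ingredients come from earlier work. Noisy Bernstein–Vazirani over the reals is Jordan's gradient algorithm [Jor05]. Central differences were combined with it in [GAW19], and spectral norm guarantees were obtained in [ACGN23]. The Gaussian phase is a classical feature of the metaplectic representation [Wei64], and van Dam and Seroussi [vDS02] estimate Gauss sums by similarly turning a Fourier coefficient into an eigenvalue. The deflation in Theorem 2 follows Hutch++ and its Nyström variant [MMMW21, PCK22]. Computing the spectral norm from a solver is standard shift-and-invert [GHJ+16].

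## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. An approximation *within a factor* $\beta$ has ratio to the true value in $[1/\beta,\beta]$. We assume that $n$ is sufficiently large.

We use two facts about an $a\times b$ matrix $\Omega$ with independent standard Gaussian entries.

- For every fixed $D$, $\mathbb E\|D\Omega\|\le\|D\|_F+\sqrt b\,\|D\|$ [HMT11, Proposition 10.1].
- If $a\le b$, then $\sigma_{\min}(\Omega)\ge\sqrt b-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$ [DS01, Theorem II.13].

### 2.2 Computational Model and Numerical Precision

As in [DM25], a reduction may run the given algorithm, and its inverse, in superposition. For a random-access algorithm this requires quantum random-access memory. Very large or small outputs are written in floating point.

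An algorithm for one of our problems is required to exist for each fixed choice of the constants in $O(\log n)$ and $\mathrm{poly}(n)$. The constants used in a reduction's calls depend only on those of its input. Scaling turns bounded matrices into integer matrices, which changes none of the problems except $\mathrm{TrExp}$. For that problem we allow fractional entries.

Algorithms may fail with probability $1/3$. Entrywise medians of $O(\log n)$ runs reduce this to $1/\mathrm{poly}(n)$, and we do this implicitly. *High accuracy* means error and failure probability at most $n^{-c}$, for any constant $c$ of our choice.

Our numerical steps are sums, products, polynomially conditioned inverses, and polynomials of degree $O(\log n)$ with $\mathrm{poly}(n)$ coefficients in matrices of norm at most $1$. They are nested to constant depth, so $O(\log n)$-bit rounding preserves high accuracy. We also use the power method, which finds the norm of a symmetric matrix within a factor $2$ from $O(\log n)$ products with vectors.

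Small linear systems are padded with an identity block, and systems with more than $k$ right-hand sides are solved in batches.

### 2.3 Two Quantum Primitives

Both lemmas are proved in Appendix A.

**Lemma 1 (Noisy Bernstein–Vazirani).** *Let $G$ be a real $a\times b$ matrix with $a,b=O(n)$ and $\|G\|\le\mathrm{poly}(n)$, and let $\alpha\ge1/\mathrm{poly}(n)$. Suppose that for every bounded $X$ with $\|X\|\le1$, a procedure computes $\langle G,X\rangle$ to additive error $\alpha$, with failure probability $1/\mathrm{poly}(n)$. Then two calls and $\tilde O(ab)$ gates produce $\tilde G$ with $\|\tilde G-G\|=O(\alpha(a+b))$, with probability at least $9/10$.*

**Lemma 2 (Traces from Products).** *Let $M$ be a real symmetric $n\times n$ matrix with $\|M\|\le1$, and let $k=\tilde O(n)$. Then $\operatorname{tr}M$ can be estimated to additive error $1/k$, with failure probability $1/\mathrm{poly}(n)$, using $\tilde O(nk)$ gates and $\mathrm{polylog}(n)$ high-accuracy products of $M$ with $n\times k$ matrices.*

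## 3 Main Results

Section 3.1 collects classical reductions. Section 3.2 reduces linear systems to the scalar problems, and Section 3.3 gives the converse reductions. Section 3.4 puts them together.

### 3.1 Classical Linear Algebraic Reductions

**Proposition 1 (Products from Solves).** *Let $F$ and $Y$ be bounded matrices of dimensions $O(n)$, where $Y$ has $k$ columns. Computing $FY$ to high accuracy reduces to $\mathrm{Solve}^+$.*

*Proof.* For a small $\delta=1/\mathrm{poly}(n)$, the system
$$\begin{pmatrix}I&\delta F\\ \delta F^T&I\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}0\\Y\end{pmatrix}$$
is positive definite and polynomially conditioned. Its solution satisfies $-U/\delta=F(I-\delta^2F^TF)^{-1}Y$, which is within $O(\delta^2\|F\|^3\|Y\|)$ of $FY$. ∎

For the rest of this subsection and the next, fix a polynomially conditioned $A$. When the oracle is anything other than a determinant oracle for general symmetric matrices, assume that $A\succ0$. For a bounded $n\times m$ matrix $C$ with $m\le n$, put
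$$W=C^TA^{-1}C.$$
The next proposition gives us access to $W$ without computing it.

**Proposition 2 (Bordering).** *Let $Z$ be a bounded symmetric matrix such that $S=Z-W\succeq I/\mathrm{poly}(n)$.*

1. *If $m=1$, then $S$ can be approximated within a constant factor using a constant-factor oracle for the determinant, inverse trace or exponential trace. A high-accuracy oracle for the spectral norm also suffices.*
2. *Suppose that $m\le k$ and $S=sH$, where $s$ is a known power of two and $I/2\preceq H\preceq2I$. Then an oracle for $\mathrm{Det}$, $\mathrm{TrInv}$ or $\mathrm{TrExp}$ gives $\operatorname{tr}f(H)$ to additive error $O(1/k)$, where respectively $f(x)=\ln x$, $1/x$ or $e^{-x}$.*

*Each estimate takes $O(1)$ calls. If $A\succ0$, all determinant calls are positive definite.*

*Proof.* Let $\gamma=1/\mathrm{poly}(n)$ be a sufficiently small power of two, and set
$$A_Z=\begin{pmatrix}A&\gamma C\\ \gamma C^T&\gamma^2Z\end{pmatrix}.$$
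The Schur complement of $A$ is $\gamma^2S$. Hence $A_Z\succ0$ whenever $A\succ0$, and
$$\det A_Z=\gamma^{2m}\det A\,\det S,$$
$$A_Z^{-1}=\begin{pmatrix}A^{-1}+A^{-1}CS^{-1}C^TA^{-1}&-\gamma^{-1}A^{-1}CS^{-1}\\ -\gamma^{-1}S^{-1}C^TA^{-1}&\gamma^{-2}S^{-1}\end{pmatrix}.$$
In particular, $A_Z$ is polynomially conditioned. Calls on $A_Z$ and $A$ prove both claims for the determinant.

Now let $A\succ0$. The formula for the inverse gives
$$\|\gamma^2A_Z^{-1}-\operatorname{diag}(0,S^{-1})\|\le\gamma\cdot\mathrm{poly}(n),$$
where the polynomial does not depend on $\gamma$. By Weyl's inequality, the eigenvalues of $\gamma^2A_Z^{-1}$ therefore agree to high accuracy with those of $S^{-1}$, padded with zeros.

The functions $y$ and $e^{-1/y}$ are Lipschitz on $[0,\infty)$ and vanish at $0$. So, to high accuracy,
$$s\gamma^2\operatorname{tr}(A_Z^{-1})\approx\operatorname{tr}(H^{-1}),\qquad \operatorname{tr}\exp\big(-A_Z/(s\gamma^2)\big)\approx\operatorname{tr}\exp(-H).$$
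Both quantities are $O(m)$. Relative error $O(1/k^2)$ thus gives additive error $O(m/k^2)=O(1/k)$, proving the second claim.

If $m=1$, both $1/\operatorname{tr}(A_Z^{-1})$ and $\lambda=\lambda_{\min}(A_Z)$ are within a factor $2$ of $\gamma^2S$. This handles the inverse trace. The other two oracles give $\lambda$ to high accuracy, because for large $p=\mathrm{poly}(n)$,
$$\lambda=p-\|pI-A_Z\|,\qquad |\ln\operatorname{tr}\exp(-pA_Z)+p\lambda|\le\ln(n+1).\qquad∎$$

**Proposition 3 (Refining a Scalar).** *If $m=1$, any oracle from Proposition 2(1) suffices to compute $W$ to high accuracy with $\mathrm{polylog}(n)$ calls. Conversely, computing $\lambda_{\max}$ of a bounded symmetric matrix to high accuracy reduces to $\mathrm{Solve}^+(n,1)$.*

*Proof.* Start from a known upper bound $Z\ge W+1$. Obtain $\tilde S$ within a constant factor $\beta$ of $S=Z-W$, and replace $Z$ by $Z-\tilde S/(2\beta)$. This multiplies the gap $S$ by a number in $[1/2,\,1-1/(2\beta^2)]$.

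Stop when $\beta\tilde S$ is below the target error $\xi$. This happens after $O(\log n)$ rounds. The gap never falls below $\xi/(2\beta^2)$, so Proposition 2 always applies.

For the largest eigenvalue of a matrix $F$, run the same iteration on an upper bound $\mu$. The gap $\mu-\lambda_{\max}(F)$ is the reciprocal of $\|(\mu I-F)^{-1}\|$, which the power method estimates using positive definite solves. ∎

### 3.2 Solving Linear Systems with a Scalar Oracle

Let $\ell=c_0\log^2n$ for a large constant $c_0$, and put $m=\max(1,\lfloor k/\ell\rfloor)$.

**Proposition 4 (Refining a Matrix).** *Computing the $m\times m$ matrix $W=C^TA^{-1}C$ to high accuracy reduces to each of $\mathrm{Det}$, $\mathrm{TrInv}$ and $\mathrm{TrExp}$. If $A\succ0$, it reduces to $\mathrm{Det}^+$.*

*Proof.* Proposition 3 covers $m=1$, so assume that $m\le k/\ell$. Let $f$ be the function that Proposition 2(2) associates with the oracle.

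We maintain a symmetric matrix $\hat W$ and a power of two $\eta$ with $\|W-\hat W\|\le\eta$. Initially $\hat W=0$ and $\eta=\mathrm{poly}(n)$. It suffices to show how to halve $\eta$ while $\eta\ge1/\mathrm{poly}(n)$. Put
$$E=(W-\hat W)/\eta,\qquad \delta=2^{-9},\qquad G=f'(I-\delta E).$$

*Step 1: Evaluating $\langle G,X\rangle$.* Let $\|X\|\le1$. Since $G$ is symmetric, we may replace $X$ by $(X+X^T)/2$. For real $|z|\le1/8$, the choice $Z=\hat W+(\eta/\delta)(I+zX)$ gives
$$Z-W=(\eta/\delta)(I-\delta E+zX).$$
Proposition 2(2) therefore evaluates
$$h(z)=\operatorname{tr}f(I-\delta E+zX)$$
to error $O(1/k)$. We want $h'(0)=\langle G,X\rangle$.

Let $r=\Theta(\log n)$ be a power of two, and let $\Delta=1/(8r)$. The central difference formula
$$\frac1\Delta\sum_{j=1}^r\frac{(-1)^{j-1}(r!)^2}{j\,(r-j)!\,(r+j)!}\big(h(j\Delta)-h(-j\Delta)\big)$$
returns the derivative at $0$ exactly for polynomials of degree at most $2r$. The $j$th fraction has absolute value at most $1/j$. So the weights on the values of $h$ have total absolute value $O(r\log r)$.

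For each of our three choices of $f$, the function $h$ is analytic on the complex disc $|z|\le1/2$, where $|h|\le3m$. By Cauchy's estimates, $h$ differs from its Taylor polynomial of degree $2r$ by at most $m16^{-r}\le1/k$ on $|z|\le1/8$. The formula thus gives $\langle G,X\rangle$ to error $O(\log^2n/k)$.

*Step 2: Estimating $E$.* By Lemma 1, with probability at least $9/10$ we obtain $\tilde G$ with
$$\|\tilde G-G\|=O(m\log^2n/k)\le\delta/100,$$
provided that $c_0$ is large enough. We symmetrize $\tilde G$, which does not increase the error.

All three functions satisfy $|f''(1)|\ge1/3$, and $|f'''|\le7$ on $[1-\delta,1+\delta]$. Taylor's theorem gives
$$\|G-f'(1)I+\delta f''(1)E\|\le4\delta^2.$$
Hence $\hat E=(f'(1)I-\tilde G)/(\delta f''(1))$ satisfies
$$\|\hat E-E\|\le12\delta+3/100\le1/16.$$

*Step 3: Amplifying.* Repeat Step 2 independently $O(\log n)$ times. With high probability, more than half of the results are within $1/16$ of $E$. For each pair of results at distance $d$, the power method gives an estimate in $[d/2,d]$ in time $\tilde O(m^2)$.

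Choose a result whose estimated distance to more than half of the results is at most $1/8$. Every good result qualifies. Conversely, every qualifying result is within $1/4$ of a good one, and so within $5/16$ of $E$. Add $\eta$ times the chosen result to $\hat W$. After rounding, the new error is at most $\eta/2$.

There are $O(\log n)$ rounds. Each uses $\mathrm{polylog}(n)$ calls in dimension at most $2n$, and $\tilde O(n^2)$ gates. ∎

**Proposition 5 (Linear Systems from Scalars).** *$\mathrm{Solve}(n,k)$ reduces to $\mathrm{Det}$. $\mathrm{Solve}^+(n,k)$ reduces to each of $\mathrm{Det}^+$, $\mathrm{TrInv}$ and $\mathrm{TrExp}$. For $k=1$, the corresponding oracles of Proposition 2(1) suffice, including the spectral norm oracle for $\mathrm{Solve}^+$.*

*Proof.* Split the right-hand sides into $O(\ell)$ blocks of $m$ columns, padding with zeros. Let $B$ be one block. For any $n\times m$ matrix $U$,
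$$4\langle A^{-1}B,U\rangle=\operatorname{tr}\big((B+U)^TA^{-1}(B+U)\big)-\operatorname{tr}\big((B-U)^TA^{-1}(B-U)\big).$$
Proposition 4, with $C=B\pm U$, evaluates the right side to high accuracy. For $k=1$ we use Proposition 3 instead.

We may therefore apply Lemma 1 with $G=A^{-1}B$ and an arbitrarily small $\alpha=1/\mathrm{poly}(n)$. It returns $A^{-1}B$ to error $O(\alpha n)$. Entrywise medians make all blocks correct simultaneously. ∎

### 3.3 Estimating Scalars with a Linear System Solver

**Proposition 6 (Determinants).** *$\mathrm{Det}(n,k)$ reduces to $\mathrm{Solve}$, and $\mathrm{Det}^+(n,k)$ reduces to $\mathrm{Solve}^+$.*

*Proof.* Let $p=\mathrm{poly}(n)$ bound $\|A\|$ and $\|A^{-1}\|$. Take $t_j=4^jt_0$, where $t_0=\Theta(1/(n^3p))$ is a power of two. Choose $J=O(\log n)$ with $t_J\ge n^3p$. Define
$$R_j=3it_j(A+it_{j+1}I)^{-1},\qquad M=-\sum_{j=0}^{J-1}\sum_{r\ge1}\frac{R_j^r}{r}.$$
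We have $\|R_j\|\le3/4$, so $\|M\|\le J\ln4\le2J$. Since $A+it_jI=(A+it_{j+1}I)(I-R_j)$, telescoping gives
$$\det(A+it_0I)=\det(A+it_JI)\,e^{\operatorname{tr}M}.$$
By the choice of $t_0$ and $t_J$,
$$\det A=(it_J)^n\,e^{\operatorname{tr}M}\,(1+O(n^{-2})).\tag{1}$$

A product with $M$ needs $O(\log^2n)$ products with the matrices $R_j$, because each series converges geometrically. A product with $R_j$ is a solve. Indeed, $(A+itI)(U+iV)=B_1+iB_2$ is the real system
$$\begin{pmatrix}A&-tI\\-tI&-A\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}B_1\\-B_2\end{pmatrix}.$$
Its singular values are $\sqrt{\lambda^2+t^2}$ for the eigenvalues $\lambda$ of $A$, so it is polynomially conditioned.

As $M$ is a function of $A$, its real and imaginary parts are real symmetric matrices of norm at most $2J$. Divide each by $2J$ and apply Lemma 2 with $40Jk$ columns. This estimates $\operatorname{tr}M$ to error $1/(10k)$.

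Substituting the estimate in (1) gives a number $e^w\det A$, where $w$ is complex and $|w|\le1/(5k)$. Its real part is within a factor $e^{1/k}$ of $\det A$.

For $A\succ0$, omit the factor $i$ throughout. The bound $\|R_j\|\le3/4$ still holds, and every system has a positive definite matrix $A+t_jI$. ∎

**Proposition 7 (Traces).** *$\mathrm{TrInv}(n,k)$ and $\mathrm{TrExp}(n,k)$ reduce to $\mathrm{Solve}^+$.*

*Proof.* Let $N\succ0$ be a matrix with $\|N\|,\|N^{-1}\|\le\mathrm{poly}(n)$, whose products with $n\times k$ matrices reduce to $\mathrm{Solve}^+$. We first estimate $\tau=\operatorname{tr}N$ to error $\tau/(4k^2)$.

*Deflation.* Choose a known $\mu$ with $1/\mathrm{poly}(n)\le\mu\le\tau$. Draw an $n\times100k$ standard Gaussian matrix $\Omega$, and put $Y=N\Omega$ and $K=\mu I+\Omega^TY$. The Woodbury identity gives
$$N=N_1+YK^{-1}Y^T,\qquad N_1=(N^{-1}+\Omega\Omega^T/\mu)^{-1}.$$
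With high probability $\|\Omega\|\le\mathrm{poly}(n)$, so $K\succ0$ has polynomial condition number. Using solves and Proposition 1, we can compute $\operatorname{tr}(YK^{-1}Y^T)=\langle K^{-1},Y^TY\rangle$ to high accuracy. In the same way we can apply $N_1$ to $k$ columns.

*Bounding $\|N_1\|$.* Let $\mathcal V$ be the span of the eigenvectors of $N$ with eigenvalue greater than $\tau/k$. Then $\dim\mathcal V<k$. Let $\Pi$ project onto $\mathcal V^\perp$. The Gaussian bounds in Section 2.1 and Markov's inequality show that, with probability at least $0.89$,
$$\|\Omega^Tv\|\ge5\sqrt k\,\|v\|\quad\text{for all }v\in\mathcal V,\qquad \|N^{1/2}\Pi\Omega\|\le110\sqrt\tau.$$

Write an arbitrary vector as $x=v+w$, with $w=\Pi x$, and set $q=x^TN_1^{-1}x$. Since $\Pi$ commutes with $N$,
$$\|w\|^2\le\tau q/k,\qquad \|\Omega^Tw\|\le110\sqrt{\tau q},\qquad \|\Omega^Tx\|\le\sqrt{\mu q}\le\sqrt{\tau q}.$$
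It follows that $5\sqrt k\,\|v\|\le111\sqrt{\tau q}$, and hence that $\|x\|^2\le500\tau q/k$. Thus $\|N_1\|\le500\tau/k$.

The power method finds $\nu$ with $\|N_1\|\le\nu\le2\|N_1\|$. Lemma 2, applied to $N_1/\nu$ with $10^4k$ columns, estimates $\operatorname{tr}N_1$ to error $\tau/(10k^2)$. Adding the two traces gives the claimed estimate of $\tau$.

*The two problems.* For $\mathrm{TrInv}$, take $N=A^{-1}$.

For $\mathrm{TrExp}$, use Proposition 3 to find $u$ with $\lambda_{\max}(A)\le u\le\lambda_{\max}(A)+1$. Take $N=\exp(A-uI)+n^{-4}I$. Then $\operatorname{tr}\exp(A-uI)\ge1/e$, so the added multiple of $I$ is negligible.

To apply $N$, we use a theorem of Saff, Schönhage and Varga, in the form given in [OSV12]. For every large $d$, there is a polynomial $P$ of degree $d$ with
$$\sup_{x\ge0}\big|e^{-x}-P\big((1+x/d)^{-1}\big)\big|=O(d\,2^{-d}).$$
Interpolation at the Chebyshev nodes of $[0,1]$ constructs such a polynomial, losing a factor $O(\log d)$ in the error. It is bounded on $[0,1]$, so its coefficients are $2^{O(d)}$. With $d=O(\log n)$, a product with $N$ therefore takes $d$ solves with the positive definite matrix $(d+u)I-A$. Finally, multiply the estimated trace by $e^u$. ∎

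### 3.4 Proof of Main Results

*Proof of Theorem 1.* Combine Propositions 5 and 6. ∎

*Proof of Theorem 2.* Combine Propositions 5 and 7. ∎

*Proof of Corollary 1.* By the last claim of Proposition 5, $\mathrm{Solve}^+(n,1)$ reduces to each listed problem. Conversely, Propositions 6 and 7 with a large constant $k$ give the constant-factor approximations. A system with constantly many right-hand sides takes constantly many calls to $\mathrm{Solve}^+(n,1)$.

For the spectral norm, apply Proposition 3 to $A$ and $-A$. A nonzero bounded matrix has norm at least $1/\mathrm{poly}(n)$, so high accuracy gives the required relative error. ∎

*Proof of Corollary 2.* By Proposition 5, the assumed algorithm solves the corresponding system with one right-hand side in time $\tilde O(T(O(n))+n^2)$. Running this solver $k$ times handles $k$ right-hand sides. Apply Proposition 6 with $k=\lceil1/\epsilon\rceil$, or Proposition 7 with $k=\lceil1/\sqrt\epsilon\rceil$. ∎

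## 4 Conclusion and Open Questions

Between a single linear system and matrix inversion lies a range of problems indexed by the number of right-hand sides. Under quantum reductions, and for polynomially conditioned systems, the accuracy of a determinant, inverse trace or exponential trace selects a position in this range. Several questions remain.

- Is $\mathrm{Solve}(n,k)$ equivalent to $\mathrm{Solve}^+(n,k)$ for small $k$? Passing to the normal equations explicitly costs a full matrix product.
- Can the assumption on the condition number be removed? Our hardness results also apply to algorithms that handle all nonsingular symmetric matrices. However, the number of shifts in Proposition 6 grows with the logarithm of the condition number, which can be of order $n\log n$.
- What are the Schatten norms equivalent to at intermediate accuracy? Our bordering argument needs a function that is sensitive to a few extreme eigenvalues, and a fixed positive power does not have the sensitivity we use.

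## Appendix A. Quantum Primitives over the Reals

**Phases from Approximate Values.** Suppose that for each $x$ in a set $\mathcal X$, a procedure outputs a number within $\xi$ of $g(x)$, with probability at least $1-\zeta$. Run it coherently, multiply by $e^{iy}$ where $y$ is its output, and run it backwards.

For a fixed $x\in\mathcal X$, this differs from multiplication by $e^{ig(x)}$ by at most $\xi$ on the successful branches and $2\sqrt\zeta$ on the others. The input register is preserved, so errors for different $x$ are orthogonal. On any unit vector, we therefore implement $|x\rangle\mapsto e^{ig(x)}|x\rangle$ with error at most
$$\xi+2\sqrt\zeta+2\beta,\tag{2}$$
where $\beta$ is the norm of the component outside $\mathcal X$. The phase can also be controlled on another qubit.

**Functions on a Grid.** Let $d\le\mathrm{poly}(n)$, and let $L=\mathrm{poly}(n)$ be a power of four. Put $\Gamma=L^{-1/2}\{-L/2,\dots,L/2-1\}$. For $g:\mathbb R^d\to\mathbb C$, define
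$$|g\rangle=L^{-d/4}\sum_{x\in\Gamma^d}g(x)|x\rangle,\qquad \hat g(y)=\int g(x)e^{-2\pi i\langle x,y\rangle}\,dx.$$
Let $\mathcal F$ be the quantum Fourier transform on $\Gamma^d$, with entries $L^{-d/2}e^{-2\pi i\langle x,y\rangle}$. It takes $\tilde O(d)$ gates.

**Lemma 3.** *Suppose that $|g(x)|,|\hat g(x)|\le Ke^{-\|x\|^2/2}$ for all $x$, where $g$ is continuous and $\ln K\le\mathrm{poly}(n)$. For a sufficiently large $L=\mathrm{poly}(n)$, we have $\|\mathcal F|g\rangle-|\hat g\rangle\|\le2^{-n}$.*

*Proof.* Write $g^\circ(x)=\sum_{j\in\mathbb Z^d}g(x+\sqrt L\,j)$. Poisson summation gives $\mathcal F|g^\circ\rangle=|(\hat g)^\circ\rangle$ exactly.

Every point of $L^{-1/2}\mathbb Z^d$ outside $\Gamma^d$ has squared norm at least $L/4$. Bounding the $\ell_2$ norm by the $\ell_1$ norm gives
$$\big\||g^\circ\rangle-|g\rangle\big\|\le Ke^{-L/16}\sum_{x\in L^{-1/2}\mathbb Z^d}e^{-\|x\|^2/4}\le Ke^{-L/16}(5\sqrt L)^d.$$
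This is at most $2^{-n-1}$ for large $L$. The same bound holds for $\hat g$. ∎

Let $\psi(x)=2^{d/4}e^{-\pi\|x\|^2}$. Then $\hat\psi=\psi$, and $\psi^2$ is the density of $\mathcal N(0,I/(4\pi))$. The state $|\psi\rangle$ is a product of one-dimensional Gaussian states, and can be prepared to high accuracy with $\tilde O(d)$ gates [KW08].

For $\|b\|\le\mathrm{poly}(n)$, the squared amplitudes of $|\psi(\cdot-b)\rangle$ are the terms of a Riemann sum for the shifted density. So for large $L$, this vector has norm $1$ to high accuracy. Measuring it gives a sample of $\mathcal N(b,I/(4\pi))$ rounded to the grid, up to total variation distance $1/\mathrm{poly}(n)$.

*Proof of Lemma 1.* Prepare $|\psi\rangle$ on $a\times b$ matrices $Y$. By Section 2.1 and Markov's inequality, there is a power of two $\rho=O(\sqrt{a+b})$ such that $\|Y\|\le\rho$ except with probability $10^{-5}$.

Set $\lambda=1/(1000\alpha\rho)$. When $\|Y\|\le\rho$, calling the procedure on $Y/\rho$ evaluates $2\pi\lambda\langle G,Y\rangle$ to error $2\pi/1000$. By (2), we obtain a state within $1/50$ of $|g\rangle$, where
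$$g(Y)=\psi(Y)e^{2\pi i\lambda\langle G,Y\rangle},\qquad \hat g(Y)=\psi(Y-\lambda G).$$
Lemma 3 applies with $\ln K=O(ab+\lambda^2\|G\|_F^2)$.

Apply $\mathcal F$ and measure. With probability at least $9/10$, the result is within $2\rho$ of $\lambda G$ in spectral norm. Dividing by $\lambda$ gives error $2\rho/\lambda=O(\alpha(a+b))$. ∎

*Proof of Lemma 2.* Work with functions of an $n\times k$ matrix $X$. For real symmetric $Q$, let $P_Q$ multiply by $\exp(-\pi i\operatorname{tr}(X^TQX))$. For $0<\theta\le1/2$, put $D=\tan(\theta M)$ and
$$U_\theta=P_D\,\mathcal F^{-1}\,P_{\sin(2\theta M)}\,\mathcal F\,P_D.$$
Both matrix functions can be applied to high accuracy using $O(\log n)$ terms of their Taylor series. By (2), we can implement a controlled $U_\theta$ to high accuracy with $\mathrm{polylog}(n)$ products. Only the three phases need to be controlled.

We first calculate with the continuous Fourier transform. Diagonalizing $M$ splits the calculation into one-dimensional ones. For an eigenvalue $\lambda$, put $t=\tan(\theta\lambda)$, so that $\sin(2\theta\lambda)=2t/(1+t^2)$. With principal square roots, the five operations act as follows:
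$$\begin{aligned}
e^{-\pi x^2}&\mapsto e^{-\pi(1+it)x^2}\\
&\mapsto(1+it)^{-1/2}e^{-\pi y^2/(1+it)}\\
&\mapsto(1+it)^{-1/2}e^{-\pi y^2/(1-it)}\\
&\mapsto(1+it)^{-1/2}(1-it)^{1/2}e^{-\pi(1-it)x^2}\\
&\mapsto e^{-i\theta\lambda}e^{-\pi x^2}.
\end{aligned}$$
Taking the product over eigenvalues and columns gives the phase $e^{-ik\theta\operatorname{tr}M}$.

Since $|t|<1$, each intermediate function of $X$ has absolute value at most $2^{nk/4}e^{-\|X\|_F^2/2}$. Lemma 3 therefore transfers the calculation to the grid:
$$\big\|U_\theta|\psi\rangle-e^{-ik\theta\operatorname{tr}M}|\psi\rangle\big\|\le2^{1-n}.$$

It remains to estimate the phase, which we do as in [Kit95]. For each $\theta$, $O(\log n)$ Hadamard tests determine $k\theta\operatorname{tr}M$ modulo $2\pi$ to error $1/2$, with high probability. Use $\theta=2^{-j-1}$ for $j=\lceil\log_2(nk)\rceil,\dots,0$.

The first angle has absolute value at most $1/2$. Each later angle is twice the preceding one, so it is known in advance to error $1$. The new measurement then determines it to error $1/2$, with no ambiguity modulo $2\pi$. The last angle is $(k/2)\operatorname{tr}M$, which gives $\operatorname{tr}M$ to error $1/k$. ∎
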